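# EXCEPTIONAL SIGMOIDS IN THE IDENTIFICATION OF RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

We ask for which continuous sigmoids the input-output behavior of an admissible Elman network without redundant neurons always determines its weights, up to permutations and sign changes. For saturating sigmoids we give a necessary and sufficient condition. Among piecewise smooth sigmoids the exceptions are exactly the splines. For every spline sigmoid with rational data, observational equivalence of such networks is undecidable.

## 1. INTRODUCTION

Before a recurrent network is fitted to a time series, one would like to know which parameters describe the same input-output map. For an odd sigmoid, permuting the neurons and changing their signs never affects this map. Albertini and Sontag (1993a, 1993b) showed, under hypotheses on the derivatives of the sigmoid at zero, that there is no other ambiguity for generic networks started at rest. Albertini and Dai Pra (1995a) treated admissible networks with arbitrary initial states. They assumed the independence property of Albertini, Sontag, and Maillot (1993), which forbids nontrivial linear relations between affine copies of the sigmoid. Al-Falou and Trummer (2003) replaced it by a family of conditions, the $g$-independence properties, and singled out the Heaviside function as an exception.

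These hypotheses are sufficient conditions, and the Heaviside function is exceptional because of a scale invariance that no continuous sigmoid has. In this paper we ask which continuous sigmoids are exceptional. For feedforward networks with biases, any affine relation destroys uniqueness (see Kůrková and Kainen, 1994; Vlačić and Bölcskei, 2021). This reasoning does not carry over. An admissible Elman network has no biases, every neuron feels the input, and no two neurons have the same input weights. A relation has to be produced by the dynamics, and it has to conceal a change of weights under every input sequence.

We isolate two properties of a sigmoid, each of which guarantees that the weights are identified. For a saturating sigmoid, with no smoothness assumed, one of the two is also necessary. In particular the independence properties are not necessary: the Cantor function violates them and yet identifies the weights. Among piecewise smooth sigmoids the exceptions turn out to be precisely the splines, including the widely used saturated linear function (hard tanh). The positive results rest on Borsuk's antipodal theorem, by which every admissible network can be steered arbitrarily close to rest. Earlier work on reachability concerned forward accessibility (Albertini and Dai Pra, 1995b) or continuous time (Sontag and Sussmann, 1997).

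For the Heaviside function, Al-Falou and Trummer describe the equivalence class of a strongly admissible minimal network by enlarging the symmetry group. For admissible spline networks we show that no effective description exists. It is known that unrestricted networks can simulate Turing machines (Siegelmann and Sontag, 1991; Koiran, 1996) and that equivalence of ReLU language models is undecidable (Chen et al., 2018). What is new here is that undecidability occurs under the same conditions on $(A,B,C)$ that, for every piecewise smooth sigmoid other than a spline, reduce equivalence from rest to a comparison of the weights.

## 2. NOTATION AND DEFINITIONS

A system $\Sigma=(A,B,C)$ of dimension $n$ is the recursion

$$x_{t+1}=\sigma(Ax_t+Bu_t),\qquad y_t=Cx_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and $\sigma$ applied to each component. We write $A_i'$ and $B_i'$ for the rows of $A$ and $B$. The system starts *at rest* if $x_0=0$.

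DEFINITION 2.1. *A sigmoid is a continuous, odd, nondecreasing function $\sigma:\mathbb R\to\mathbb R$ with limit $1$ at $+\infty$. It is saturating if $\sigma(T)=1$ for some finite $T$. It is piecewise smooth if a finite, possibly empty, set of knots divides $\mathbb R$ into closed intervals on each of which $\sigma$ is $C^\infty$, with one-sided derivatives at the knots. It is a spline if it is a polynomial on each of these intervals, and a rational spline if, in addition, the knots and coefficients are rational.*

Because sigmoids are bounded, every spline is saturating.

DEFINITION 2.2. *A system is admissible if $B_i\ne0$ for all $i$ and $B_i\neq\pm B_j$ for $i\ne j$. It is reduced if $\{1,\dots,n\}$ is the only index set $S$ that contains the indices of all nonzero columns of $C$ and satisfies*

$$i\in S,\ A_{ij}\neq0\ \Longrightarrow\ j\in S .$$

*It is visible if $C$ has no zero column.*

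Visible systems are reduced. Being reduced is the condition $O_C(A,C)=0$ by which Albertini and Dai Pra (1995a) and Al-Falou and Trummer (2003) characterize minimality. A system that is not reduced has neurons that can be deleted without affecting the output.

DEFINITION 2.3. *Two initialized systems $(\Sigma,x_0)$ and $(\tilde\Sigma,\tilde x_0)$ are observationally equivalent if they give the same outputs for every input sequence. The systems $\Sigma$ and $\tilde\Sigma$ are isomorphic if*

$$\tilde A=GAG',\qquad \tilde B=GB,\qquad \tilde C=CG'$$

*for a signed permutation matrix $G$. A sigmoid is exceptional if two admissible reduced systems that are not isomorphic are observationally equivalent for some initial states.*

The following two properties will take the place of the independence property.

DEFINITION 2.4. *A sigmoid has*

*(S) slope independence if the functions $\xi\mapsto\sigma(a_i+b_i\xi)$ are linearly independent on $\mathbb R$ for all $0<b_1<\dots<b_k$ and all real $a_1,\dots,a_k$;*

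*(L) local independence if the functions $\xi\mapsto\sigma(b_i\xi)$ are linearly independent on every interval $(-\varepsilon,\varepsilon)$ for all $0<b_1<\dots<b_k$.*

By oddness, both properties extend to nonzero slopes $b_i$ with distinct absolute values.

Remark 2.5.

(i) For a rational odd or even function $g$, the $g$-independence property ($g$-IP) requires the functions $\sigma(a_i+b_i\xi)$, $b_i\neq0$, to be independent whenever the numbers $|a_ig(b_i)|$ are distinct. Unless $g(x)=\text{constant}/x$, it implies (S). Indeed, $(xg(x))^2$ is then a nonconstant rational function, so the numbers $|b_ig(sb_i)|$ are distinct for all but finitely many $s$. Substituting $s\xi+\tau$ for $\xi$ gives the pairs $(a_i+\tau b_i,sb_i)$, to which $g$-IP applies for large $\tau$.

(ii) Property (L) holds if $\sigma$ is $C^\infty$ near $0$ and infinitely many of its derivatives at $0$ are nonzero. A relation would give $\sum c_ib_i^l=0$ for infinitely many $l$, which forces $c=0$.

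## 3. PRELIMINARY RESULTS

We first examine linear relations between copies of a sigmoid, and then remove the initial states from the problem.

LEMMA 3.1. *For every sigmoid and all $0<b_1<\dots<b_k$, the functions $\sigma(b_j\xi)$ are linearly independent on $\mathbb R$.*

Proof. The function $s\mapsto\sigma(e^s)$ is a probability distribution function. Let $\chi$ be its characteristic function. A relation $\sum c_j\sigma(b_j\xi)=0$ gives $\chi(\omega)\sum c_je^{-i\omega\log b_j}=0$. Since $\chi\ne0$ near the origin, the exponential sum vanishes on an interval, and so $c=0$. ■

LEMMA 3.2.

*(i) A piecewise smooth sigmoid that is not a spline has property (S).*

*(ii) A spline has neither (S) nor (L). For a rational spline, (S) is violated by a relation with rational data.*

The argument for (i) resembles the usual bound on the smoothness of refinable functions (see Daubechies and Lagarias, 1991). In (ii) we place many differently scaled copies of the knot set on few points, an idea familiar from the arithmetic Kakeya problem (see Green and Ruzsa, 2019).

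Proof.

(i) Suppose that (S) fails. Solving the relation for its steepest term gives

$$\sigma(s)=\sum_i\gamma_i\,\sigma(\lambda_is+p_i),\qquad 0<\lambda_i<1 .$$

Choose $r$ with $\theta=\sum|\gamma_i|\lambda_i^r<1$. For all large $R$, each map $s\mapsto\lambda_is+p_i$ sends $[-R,R]$ into itself. Let $M<\infty$ be the essential supremum of $|\sigma^{(r)}|$ on $[-R,R]$, the derivative being taken off the knots. Differentiating the relation $r$ times outside a finite set gives $M\le\theta M$. Hence $M=0$ for all large $R$, and $\sigma$ is a spline.

(ii) A spline is odd and is a polynomial on some interval $[0,\delta]$. The germs at $0$ of its dilates therefore span a finite-dimensional space, and (L) fails.

To see that (S) fails, let $t_1,\dots,t_K$ be the knots and write

$$\sigma(s)=-1+\sum_{j=1}^K\sum_{l=1}^r w_{jl}\,(s-t_j)_+^l .$$

For $k\in\{0,\dots,r\}^K$ put

$$d_k=1+\sum_jk_j(r+1)^{j-1},\qquad p_k=-\sum_jk_j(r+1)^{j-1}t_j,\qquad \epsilon_k=\prod_j(-1)^{k_j}\binom r{k_j}.$$

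The $d_k$ are distinct positive integers, and $\tau_{jk}=p_k+d_kt_j$ does not depend on $k_j$. We have

$$d_k^r\Big[\sigma\Big(\frac{\xi-p_k}{d_k}\Big)+1\Big]=\sum_{j,l}w_{jl}\,d_k^{\,r-l}\,(\xi-\tau_{jk})_+^l .$$

The term with indices $(j,l)$ is a polynomial in $k_j$ of degree less than $r$, so the $r$th difference in $k_j$ annihilates it. Multiplying by $\epsilon_k$ and summing over $k$ therefore gives zero. Letting $\xi\to\infty$ shows that $\sum\epsilon_kd_k^r=0$, and we are left with

$$\sum_k\epsilon_kd_k^r\,\sigma\Big(\frac{\xi-p_k}{d_k}\Big)=0 .$$

The slopes $1/d_k$ are distinct and the coefficients are nonzero. ■

THEOREM 3.3. *Let $\sigma$ be any sigmoid and let $B$ have no zero row. For every $x_0$, the origin lies in the closure of the set of states reachable from $x_0$ in $n$ steps.*

Proof. We use Borsuk's theorem in the following form: a continuous map $[-1,1]^n\to\mathbb R^n$ that is odd on the boundary has a zero (Borsuk, 1933; Matoušek, 2003, Section 2.1).

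Choose $u^*$ such that $b=Bu^*$ has no zero entry. The map $F(x,\xi)=\sigma(Ax+b\xi)$ extends continuously to $\mathbb R^n\times[-\infty,\infty]$, and $F(x,\pm\infty)=\pm\operatorname{sign}(b)$ does not depend on $x$. For $\xi\in[-\infty,\infty]^n$, let $\Psi_x(\xi)$ be the state obtained from $x$ by applying $F$ with $\xi_1,\dots,\xi_n$ in turn. This map is continuous, and $\Psi_{x}(-\xi)=-\Psi_{-x}(\xi)$.

On the boundary of the cube some $\xi_t$ is infinite, and that step erases the initial state. Thus $\Psi_{-x_0}=\Psi_{x_0}$ there, and $\Psi_{x_0}$ is odd on the boundary. After identifying $[-\infty,\infty]$ with $[-1,1]$ by an odd homeomorphism, Borsuk's theorem gives a zero of $\Psi_{x_0}$. Finite inputs are dense in the cube, which proves the claim. ■

COROLLARY 3.4. *Let $(\Sigma,x_0)$ and $(\tilde\Sigma,\tilde x_0)$ be observationally equivalent, and let neither $B$ nor $\tilde B$ have a zero row. Then $(\Sigma,0)$ and $(\tilde\Sigma,0)$ are observationally equivalent. If $\Sigma$ is admissible and visible, then $\tilde n\ge n$.*

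Proof. Run the two systems side by side with a common input. Every reachable pair of states is again an observationally equivalent pair. By continuity, so is every limit of reachable pairs. Theorem 3.3, applied in dimension $n+\tilde n$, shows that $(0,0)$ is such a limit.

In particular $C\sigma(Bu)=\tilde C\sigma(\tilde Bu)$ for all $u$. If $\Sigma$ is admissible, put $u=\xi u^*$ with the $|B_i'u^*|$ distinct and nonzero. If $\Sigma$ is also visible, Lemma 3.1 shows that each of these $n$ numbers occurs among the $|\tilde B_j'u^*|$. ■

Thus an admissible visible system has the least dimension among all admissible systems with its behavior, whatever the sigmoid.

## 4. CLASSIFICATION OF THE EXCEPTIONAL SIGMOIDS

The main results of this section are Theorems 4.3 and 4.4. We need two lemmas. The first says that shifts are locally determined, even when $\sigma$ is not differentiable.

LEMMA 4.1. *Let $b_1,\dots,b_k\neq0$ and $a^0\in\mathbb R^k$. Suppose that the constant $1$ and the functions $\sigma(a_i^0+b_i\xi)$ are linearly independent on an open interval $I$. Then $a^0$ has a neighborhood $V$ such that, for $a,\tilde a\in V$ and $w\in\mathbb R^k$, the identity*

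$$\sum_iw_i\,[\sigma(a_i+b_i\xi)-\sigma(\tilde a_i+b_i\xi)]=0,\qquad\xi\in I, \tag{2}$$

*implies $w_i(a_i-\tilde a_i)=0$ for all $i$.*

Proof. For $\varphi\in C_c^\infty(I)$ put $h_{i,\varphi}(s)=\int\sigma(s+b_i\xi)\varphi(\xi)\,d\xi$. A change of variable shows that this function is smooth, with

$$h_{i,\varphi}'(s)=-b_i^{-1}\int\sigma(s+b_i\xi)\varphi'(\xi)\,d\xi .$$

If $c$ is orthogonal to all the vectors $(h'_{i,\varphi}(a^0_i))_i$, then $\sum c_ib_i^{-1}\sigma(a_i^0+b_i\xi)$ is constant on $I$, so $c=0$. Hence there are $\varphi_1,\dots,\varphi_k$ for which the matrix

$$M_{li}(a,\tilde a)=\int_0^1h'_{i,\varphi_l}\big(\tilde a_i+\theta(a_i-\tilde a_i)\big)\,d\theta$$

is invertible at $(a^0,a^0)$. By continuity it is invertible on some $V\times V$. Integrating (2) against $\varphi_l$ gives $\sum_iM_{li}(a,\tilde a)\,w_i(a_i-\tilde a_i)=0$ for every $l$. ■

The second lemma provides a convenient way to write down networks. A *block* is a finite sum

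$$\Phi(z,u)=\sum_k\alpha_k\,\sigma(w_k'z+b_ku),\qquad z\in\mathbb R^d,\ u\in\mathbb R,$$

with coefficients $\alpha_k\neq0$ and *slopes* $b_k>0$.

LEMMA 4.2. *Let $\Phi=(\Phi_1,\dots,\Phi_d)'$ be a vector of blocks in which no slope occurs twice. Then the input-output map*

$$z_{t+1}=\Phi(z_t,u_t),\qquad z_0=0,\qquad y_t=z_{t,1}+\dots+z_{t,d}$$

*is that of an admissible visible system started at rest.*

Proof. Write $\Phi(z,u)=L\sigma(Wz+bu)$, with one neuron for each summand. Every column of $L$ has exactly one nonzero entry. Take $A=WL$, $B=b$, and $C=(1,\dots,1)L$. Then $z_t=Lx_t$ for all $t$. ■

We call the components of $z$ *registers*, and we mark the value at the next time by a superscript $+$.

THEOREM 4.3. *Let $\sigma$ have property (S) or property (L). If two admissible reduced systems are observationally equivalent for some initial states, then they are isomorphic.*

Proof. By Corollary 3.4 we may start both systems at rest. After passing to isomorphic systems, there is a $k\geq0$ such that $B_i=\tilde B_i$ for $i\le k$, and $B_i\neq\pm\tilde B_j$ for all other pairs $(i,j)$. Put $b=Bu^*$ and $\tilde b=\tilde Bu^*$. By admissibility we can choose $u^*$ so that $b_1,\dots,b_n,\tilde b_{k+1},\dots,\tilde b_{\tilde n}$ have distinct nonzero absolute values.

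Let $\mathcal R$ be the set of pairs $(x,\tilde x)$ reachable from $(0,0)$ by common inputs of the form $\xi u^*$. This set is connected, because scaling an input sequence down to zero joins the corresponding pair to the origin. Fix one of the properties (S), (L) that $\sigma$ has. Call $(w,\tilde w)\in\mathbb R^n\times\mathbb R^{\tilde n}$ *linked* if

$$w'x=\tilde w'\tilde x \tag{3}$$

holds on all of $\mathcal R$ in case (S), or at all points of $\mathcal R$ sufficiently near the origin in case (L). Corresponding rows of $C$ and $\tilde C$ are linked.

(i) *If $(w,\tilde w)$ is linked, then $w_i=\tilde w_i$ for $i\le k$, and all other entries of $w$ and $\tilde w$ vanish.* To see this, evaluate (3) at $(\sigma(b\xi),\sigma(\tilde b\xi))$ and apply (S) or (L).

(ii) *If $(w,\tilde w)$ is linked and $w_i\neq0$, then $(A_i,\tilde A_i)$ is linked.* Let $P=\{i:w_i\ne0\}$. For $(x,\tilde x)\in\mathcal R$ put $a=(A_i'x)_{i\in P}$ and $\tilde a=(\tilde A_i'\tilde x)_{i\in P}$. By (i), equation (3) at the successors of $(x,\tilde x)$ takes the form (2), with the sum over $P$.

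In case (L), identity (2) holds on a fixed interval $I=(-\varepsilon,\varepsilon)$ for all $(x,\tilde x)\in\mathcal R$ near the origin. The functions $\sigma(b_i\xi)$ are independent on $I$ and vanish at $0$. Lemma 4.1 therefore applies with $a^0=0$ and gives $a=\tilde a$ near the origin.

In case (S), identity (2) holds with $I=\mathbb R$ at every point of $\mathcal R$. A combination of the functions $\sigma(a_i^0+b_i\xi)$ has opposite limits at $\pm\infty$, so it can be constant only if it is zero. Thus Lemma 4.1 applies at every $a^0$. It shows that the closed subset $\{a=\tilde a\}$ of $\mathcal R$ is also open. This subset contains the origin, and so it is all of $\mathcal R$.

(iii) We now work backward from the output, as in Albertini and Dai Pra (1995a). Let $S$ be the set of indices $i$ such that $w_i\neq0$ for some linked pair. By (i), $S\subset\{1,\dots,k\}$, and using $\tilde w$ instead of $w$ gives the same set. It contains the indices of the nonzero columns of $C$ and of $\tilde C$. By (ii), it contains $j$ whenever $i\in S$ and either $A_{ij}\neq0$ or $\tilde A_{ij}\neq0$.

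Both systems are reduced, so $n=\tilde n=k$ and $S=\{1,\dots,n\}$. Hence $B=\tilde B$, and every pair $(A_i,\tilde A_i)$ is linked. Now (i) gives $A=\tilde A$ and $C=\tilde C$. ■

THEOREM 4.4. *Let $\sigma$ be a saturating sigmoid with neither (S) nor (L). Then there are pairwise nonisomorphic admissible visible systems $(A^0+\lambda A^1,B,C)$, $\lambda\in\mathbb R$, with $m=p=1$, that are all observationally equivalent from rest.*

Proof. Since (S) fails, there is a relation $\sum c_i\sigma(a_i+b_i\xi)=0$ with distinct $b_i>0$ and all $c_i\neq0$. Put

$$N(f,\xi)=\sum_ic_i\,\sigma(a_if+b_i\xi). \tag{4}$$

By oddness, $N(1,\xi)=N(-1,\xi)=0$ for all $\xi$. Since (L) fails, some nonempty sum $E(\xi)=\sum\alpha_j\sigma(\beta_j\xi)$, with distinct $\beta_j>0$ and all $\alpha_j\neq0$, vanishes on an interval $[-\varepsilon,\varepsilon]$. Let $\sigma(T)=1$ and consider three registers,

$$e^+=E(u),\qquad f^+=\sigma(Mu),\qquad v^+=N(f,\lambda e+\kappa u).$$

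Choose $M\geq T/\varepsilon$ and then $\kappa>0$ so that no slope occurs twice. For every input sequence and every $t$,

$$e_t=0\quad\text{or}\quad f_t=\pm1. \tag{5}$$

In the first case $\lambda$ does not enter $v_{t+1}$, and in the second case $v_{t+1}=0$. The output is therefore independent of $\lambda$.

In the systems given by Lemma 4.2, $B$ and $C$ do not depend on $\lambda$. The matrix $A^1$ is nonzero, as it has the entries $b_i\alpha_j$. Finally, admissibility and $GB=B$ force $G$ to be the identity, so different values of $\lambda$ give nonisomorphic systems. ■

Together with Lemma 3.2, the two theorems answer our question.

COROLLARY 4.5.

*(i) A saturating sigmoid is exceptional if and only if it has neither (S) nor (L).*

*(ii) A piecewise smooth sigmoid is exceptional if and only if it is a spline.*

Remark 4.6. For $\sigma(s)=\max(-1,\min(1,s))$ five neurons suffice. With $s=u+\lambda(x_4-2x_5)$, take

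$$x^+=\sigma\big(2s,\ 6s+2x_4,\ 3s-\tfrac12x_4,\ u,\ \tfrac12u\big)',\qquad y=3x_1-x_2-2x_3+x_4+x_5 .$$

From rest we always have $x_4=2x_5$ or $x_4=\pm1$. Since $3\sigma(2s)=\sigma(6s\pm2)+2\sigma(3s\mp\frac12)$, the output does not depend on $\lambda$. Moreover, $y_1$ has ten kinks as a function of $u_0$, while a neuron contributes at most two. Hence no smaller network, admissible or not, has this behavior.

Remark 4.7. Let $K\subset[-1,1]$ be the middle-thirds Cantor set with endpoints $\pm1$, and let $\sigma$ be the associated odd Cantor function. It satisfies

$$2\sigma(\xi)=\sigma(3\xi+2)+\sigma(3\xi-2). \tag{6}$$

After a generic substitution of $s\xi+\tau$ for $\xi$, this relation violates $g$-IP for any given $g\not\equiv0$.

(i) Nevertheless $\sigma$ has (S), and so it is not exceptional. First, every homothetic copy $K'\subset K$ of $K$ is one of the pieces of the usual construction. To see this, rescale the smallest piece containing $K'$ to $K$. Then $K'$ meets both halves of $K$, so it has a gap of length at least $2/3$ and hence diameter at least $2$. Thus $K'=K$.

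Now suppose that (S) fails. Passing to the supports of the corresponding measures gives $K_1\subset K_2\cup\dots\cup K_k$, where the $K_i$ are copies of $K$ with strictly decreasing diameters. Discard those $K_i$ that meet $K_1$ in a set nowhere dense in $K_1$. The others still cover $K_1$, and each contains a piece of $K_1$. Their diameters are therefore $3^{-l_i}\operatorname{diam}K_1$, with distinct integers $l_i\geq1$. Hausdorff measure in dimension $\log2/\log3$ is positive and finite on $K$, and it yields the contradiction $1\le\sum2^{-l_i}<1$.

(ii) Under $g$-IP the initial state is also identified, modulo $\ker A\cap\ker C$. This conclusion cannot be added to Theorem 4.3. By (6), the admissible reduced system

$$x^+=\sigma\big(u+\tfrac23x_3,\ 3u+4x_3,\ 2u\big)',\qquad y=2x_1-x_2$$

gives $y_0=0$ and $y_1=\sigma(3u_0)$ from both initial states $(0,0,\pm1)'$. The two trajectories coincide from time $2$ on, although the difference of the initial states is not in $\ker A$.

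## 5. OBSERVATIONAL EQUIVALENCE FOR SPLINES

In this section $\sigma$ is a rational spline of degree at most $r$ with knots in $[-T,T]$, where $T$ is rational. All blocks have rational data. We shall construct a network in which (5) holds for all inputs exactly when a given machine never halts. The difficulty is that an arbitrary input acts on every neuron and must not be able to produce a false report of halting.

A two-counter machine has instructions $1,\dots,J$, with $J\geq2$. Instruction $j$ specifies a counter $\nu(j)\in\{1,2\}$, two successors $j_0,j_1$, and increments $\Delta_{j1},\Delta_{j2}\in\{-1,0,1\}$. Control passes to $j_0$ if counter $\nu(j)$ is zero and to $j_1$ otherwise, and then the increments are added. Programs are written so that the counters remain nonnegative. The machine starts at instruction $1$ with both counters zero. It halts if it reaches instruction $J$, which repeats itself with zero increments. No algorithm decides whether such a machine halts (Minsky, 1967, Chapter 14).

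The encoding of counters by powers of $\frac12$ in the next lemma is standard (compare Siegelmann and Sontag, 1991; Koiran, 1996). The additional features are the distinct slopes, the exact insensitivity to small inputs, and the restart by large inputs.

LEMMA 5.1. *From a two-counter machine one can compute a vector of blocks $F(z,u)$ with distinct slopes, and a component $q(z)$ of $z$, such that for some sequence $z^0,z^1,\dots$ the following hold.*

*(i) $F(z^t,u)=z^{t+1}$ whenever $|u|\le1$.*

*(ii) $F(z,u)=z^0$ whenever the arguments of all summands are at least $T$.*

*(iii) $q(z^t)=1$ if the machine has halted by step $t$, and $q(z^t)=0$ otherwise.*

Proof. The registers are $z=(o,q_2,\dots,q_J,d_1,d_2)$. We abbreviate $q_1=o-\sum_{j\ge2}q_j$ and $\bar d_\nu=o-d_\nu$. A configuration with counter values $n_1,n_2$ is encoded by $o=1$ and $\bar d_\nu=2^{-n_\nu}$, with $q_j=1$ for the current instruction and $q_j=0$ for the others. Let $z^t$ encode the configuration after $t$ steps, and put $q(z)=q_J$. Then (iii) holds, and $z^0=(1,0,\dots,0)$.

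Choose rational $s$ and $0<\delta\le1$ such that $\sigma$ is a polynomial on $[s-2\delta,s+2\delta]$ and $\sigma'(s)\neq0$. Solve the Vandermonde system

$$\sum_{k=0}^r\gamma_k(k\delta/r)^l=\begin{cases}1/\sigma'(s),&l=1,\\0,&0\le l\le r,\ l\neq1.\end{cases}$$

With $K=T+|s|+2$ define

$$P(q,a)=\sum_{k=0}^r\gamma_k\,\sigma\big(so+k\delta a/r+K(o-q)\big),\qquad \Theta(a)=\tfrac12\sigma(Ko)-\tfrac12\sigma(-4Ka).$$

Let $o=1$. For $|a|\le1$, Taylor's formula gives $P(1,a)=a$, and saturation gives $P(0,a)=0$. Also $\Theta(a)=1$ for $a\geq\frac14$, and $\Theta(a)=0$ for $a\le-\frac14$. In an encoded configuration $\bar d_\nu$ either equals $1$ or lies in $(0,\frac12]$. Hence the equations

$$\begin{aligned}
o^+&=\sigma(Ko),\\
q_i^+&=\sum_{j:\,j_0=i}\Theta\big(q_j+\bar d_{\nu(j)}-\tfrac74o\big)+\sum_{j:\,j_1=i}\Theta\big(q_j-\bar d_{\nu(j)}-\tfrac14o\big),\qquad i\geq2,\\
d_\nu^+&=\sum_jP\big(q_j,\ o-2^{-\Delta_{j\nu}}\bar d_\nu\big)
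\end{aligned}\tag{7}$$

map $z^t$ to $z^{t+1}$. At each $z^t$, every argument of $\sigma$ in (7) is the center of an interval of radius $\delta$ on which $\sigma$ is a polynomial.

To obtain $F$, replace each summand $\alpha\,\sigma(w'z)$ of (7) with $\alpha\ne0$ by

$$\alpha\sum_{k=0}^rL_k\,\sigma(w'z+b_ku),\qquad L_k=\prod_{l\neq k}\frac{b_l}{b_l-b_k},$$

using rational slopes $b_k\in(0,\delta]$ and never using a slope twice. By Lagrange interpolation, $\sum L_k\pi(b_k)=\pi(0)$ for every polynomial $\pi$ of degree at most $r$. For $|u|\le1$ the function $b\mapsto\sigma(w'z^t+bu)$ is such a polynomial on $[0,\delta]$, which proves (i). Finally, the coefficients sum to $1$ in the block for $o$ and to $0$ in every other block, which proves (ii). ■

The next lemma provides a register that, once small, remains small under every input.

LEMMA 5.2.

*(i) There are rational numbers $0<\rho<1<R$ and blocks $D(\xi)$, $E(\xi)$ in one variable, each with distinct slopes, such that*

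$$D(\xi)=0\ \text{ unless }\rho<|\xi|<R,\qquad D(1)=1,\qquad|D|\le\tfrac54,$$

$$E(\xi)=0\ \text{ for }|\xi|\le\tfrac78,\qquad E(1)\neq0 .$$

*(ii) Let $\eta=\rho/4$. For every rational $Q>0$ one can compute a block $\Phi(a,u)$, with distinct slopes larger than any prescribed bound, such that $|\Phi|\le\frac54$, $\Phi(1,0)=1$, and*

$$|\Phi(a,u)|\le\eta\ \text{ if }|a|\le\eta,\qquad\Phi(a,u)=0\ \text{ if }|a|\le Q\text{ and }|u|\geq1 .$$

Proof.

(i) Put $D_0(\xi)=\sum_{k=0}^{r+1}(-1)^k\binom{r+1}k\sigma((k+1)\xi)$. This odd function vanishes for small $\xi>0$ and for $\xi\ge T$, where it is an $(r+1)$st difference of a polynomial of degree at most $r$. By Lemma 3.1 it is not identically zero. Choose a rational $s_0>0$ with $|D_0(s_0)|\geq\frac45\max|D_0|$, and set $D(\xi)=D_0(s_0\xi)/D_0(s_0)$.

Let $\rho_0=\inf\{\xi>0:D_0(\xi)\neq0\}$. Choose a rational $s_1\in(\rho_0,8\rho_0/7)$ with $D_0(s_1)\neq0$, and set $E(\xi)=D_0(s_1\xi)$.

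(ii) Take an integer $H\geq5/(4\eta)$ and put

$$\Phi(a,u)=\frac1H\sum_{l=1}^HD(a+\beta_lu),\qquad\beta_1\geq R+Q,\qquad\frac{\beta_{l+1}}{\beta_l}\geq\max\Big\{\frac{R+\eta}{\rho-\eta},\,r+3\Big\}.$$

The slopes $s_0\beta_l(k+1)$ are distinct and can be made arbitrarily large. If $|a|\le\eta$, the $l$th term vanishes unless $\rho-\eta<\beta_l|u|<R+\eta$. This happens for at most one $l$, so $|\Phi|\le5/(4H)\le\eta$. The other properties follow directly from (i). ■

THEOREM 5.3. *Let $\sigma$ be any rational spline. No algorithm decides whether two admissible visible systems with rational weights, started at rest, are observationally equivalent. This remains true when $m=p=1$ and the two systems have the same $B$ and $C$.*

Proof. Given a machine, take $F$ from Lemma 5.1. Since $|\sigma|\le1$, we can compute a rational bound $Q\ge\frac54$ on the absolute values of all components of $F$. All slopes are positive and $F(-z,-u)=-F(z,u)$. By Lemma 5.1(ii) we can therefore compute a rational $U\geq1$ such that

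$$F(z,u)=\pm z^0\qquad\text{whenever }\|z\|_\infty\le Q\text{ and }\pm u\geq U.$$

Take two blocks $\Phi_1,\Phi_2$ from Lemma 5.2(ii), and let $N$ be the function (4) built from the rational relation of Lemma 3.2(ii). For $\lambda\in\{0,1\}$ consider the registers

$$\begin{aligned}
z^+&=F(z,u), & e^+&=E\big(\tfrac12(\ell+h)+\mu u\big),\\
\ell^+&=\Phi_1(\ell,u)+D(u/V),\qquad & f^+&=\sigma(Mu),\\
h^+&=\Phi_2(q(z),u), & v^+&=N(f,\lambda e+\kappa u).
\end{aligned}$$

The register $\ell$ certifies that the computation is undisturbed, and $h$ reports halting. We choose $\Phi_1$, $\Phi_2$, and positive rationals $V\geq U/\rho$, $\mu$, $M\geq8T\mu$, $\kappa$, in this order, so that no slope occurs twice. Lemma 4.2 gives two admissible visible systems with the same $B$ and $C$. Only $v$ can depend on $\lambda$. We show that the systems are observationally equivalent if and only if the machine does not halt.

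(i) Suppose that the machine does not halt, and let the input be arbitrary. We have $|h_t|\le\frac54$. By induction also $|\ell_t|\le\frac54$, because the second term of $\ell^+$ vanishes for $|u|<U$ and the first vanishes for $|u|\geq1$. Let $Z=\{\pm z^j:j\geq0\}$. We claim that at all times

$$|\ell_t|\le\eta,\qquad\text{or else}\qquad z_t\in Z\ \text{ and }\ |h_t|\le\eta. \tag{8}$$

This holds for $t=0$. For the induction step there are four cases.

- If $|u_t|\geq U$, then $z_{t+1}=\pm z^0$ and $h_{t+1}=0$.
- If $1\le|u_t|<U$, then $\ell_{t+1}=0$.
- If $|u_t|<1$ and $|\ell_t|\le\eta$, then $|\ell_{t+1}|\le\eta$.
- If $|u_t|<1$ and $z_t\in Z$, then $z_{t+1}\in Z$ by Lemma 5.1(i) and oddness. Also $q(z_t)=0$, so $|h_{t+1}|\le\eta$.

Since $\eta<\frac14$, it follows from (8) that $\frac12|\ell_t+h_t|\le\frac34$. If $e_{t+1}\neq0$, then $|\mu u_t|>\frac18$. Hence $|Mu_t|\geq T$ and $f_{t+1}=\pm1$. Thus (5) holds at all times, and $v$ does not depend on $\lambda$.

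(ii) Suppose that the machine halts. Apply $u_0=V$, followed by zeros. Then $z_{t+1}=z^t$ and $\ell_{t+1}=1$ for all $t\geq0$. For all large $t$ we therefore have $h_t=1$, $e_t=E(1)\neq0$, and $f_t=0$. One further input $u$ gives

$$v_{t+1}=N\big(0,\lambda E(1)+\kappa u\big).$$

The function $N(0,\cdot)$ is odd, is nonzero by Lemma 3.1, and has a limit at infinity. It is therefore not periodic, and for some $u$ the outputs for $\lambda=0$ and $\lambda=1$ differ. ■

COROLLARY 5.4. *For the systems of Theorem 5.3, no computable function of the weights bounds the length of the shortest input sequence that distinguishes two nonequivalent systems.*

Proof. Agreement of the outputs up to a given time is a first-order statement about the real field, and so it is decidable (Tarski, 1951). A computable bound would contradict Theorem 5.3. ■

## 6. DISCUSSION

Piecewise smooth sigmoids fall into two classes. If even one piece is not a polynomial, the weights of all admissible reduced networks are identified. If all pieces are polynomials, there are whole lines of equivalent admissible networks of least dimension, and for rational data equivalence is undecidable. The ambiguity differs from that of the Heaviside function, which comes from rescaling a single neuron. Here a group of neurons cancels in the output whenever a certain signal fed into that group is nonzero.

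Theorem 4.3 compares admissible systems with one another and concerns their weights. Under $g$-IP, Al-Falou and Trummer (2003) do not require the second system to be admissible, and they also relate the initial states. Remark 4.7 shows that the latter conclusion is false in our generality. We have not treated discontinuous sigmoids. For continuous sigmoids that are neither saturating nor piecewise smooth, we have proved only that (S) and (L) are each sufficient.
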